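# Facet separation with one compact linear program, and the limits of basic solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Louveaux, Poirrier and Salvagnin showed that the simplex method, applied to a normalized polar of a polyhedron $P$, separates any point of $\mathrm{aff}(P)\setminus P$ by a facet. Their program has one row for each vertex and ray of $P$. We consider polyhedra given by an extended formulation. For rational data, we give one linear program of polynomial size, all of whose optimal dual solutions yield a violated facet, or a violated equation when the point lies outside $\mathrm{aff}(P)$. It needs one arbitrary point of $P$, but no randomness, relative interior point or affine hull. It breaks ties with an exponentially small parameter, and we show that basic solutions cannot replace this device, even if most facets are given up. For some mixed-integer sets with one binary variable and $O(k^4)$ variables and constraints, consider any lifted cone of valid inequalities with at most $2^{k/20}$ facets, normalized in the same way at an interior point. Either it has more than $2^{k^2}$ basic optimal solutions that are not facet-defining, or its facet-defining cuts close no gap for all but a fraction $2^{-k/2}$ of a given family of objectives.

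**Mathematics Subject Classification** 90C11 · 90C05 · 52B12

## 1 Overview

General-purpose cuts are usually found by optimizing over a cone of valid inequalities, and one would like the resulting cut to define a facet. Louveaux, Poirrier and Salvagnin [15, Theorem 1] proved that the simplex method delivers this under the normalization of Balas and Perregaard [4]. Their theorem requires the point $x^*$ to lie in the affine hull of the polyhedron $P$, and it may need a post-processing of the free variables. Most importantly, it uses a complete list of the vertices and rays of $P$.

Many polyhedra of interest, such as disjunctive hulls [2], have exponentially many vertices but a small extended formulation. In this paper, we ask whether the facet guarantee survives when the linear program must be small too. We first review what is known.

Grötschel, Lovász and Schrijver [12] find violated facets in polynomial time with the ellipsoid method. Chvátal, Cook and Espinoza [7] tilt a given cut until it defines a facet. Both methods solve a sequence of optimization problems.

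Fischetti, Lodi and Tramontani [10] observed that an optimal vertex of the usual compact program for disjunctive cuts need not give a facet.

Conforti and Wolsey [8] obtained the positive result closest to ours. Starting from a point in the relative interior of $P$, they solve one linear program and obtain a facet or an improper face almost surely. Brandenberg and Stursberg [5] give a related guarantee for Benders cuts, valid for almost all choices of a weight vector.

Balas and Kazachkov [3] keep the polar in the original space, and make it small by relaxing each term of a disjunction to a cone. They generate only some of the valid cuts, but these define facets for split disjunctions in the absence of primal degeneracy.

Pashkovich and Weltge [17] obtained the negative result closest to ours. They call a vertex of an extension *hidden* if it does not project to a vertex. They show that extensions of minimum size may need hidden vertices, and ask how much it can cost to avoid them. Kaibel and Walter [13] prove exponential bounds for a different restriction, namely that the extension be simple.

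We give two results. Theorem 1 extends the guarantee of [15] to rational extended formulations, with a single program of polynomial size. It holds for every $x^*\notin P$ and every optimal solution, basic or not. Compared with [8], it is deterministic and accepts any point of $P$. The cut it returns is still optimal for the program of [15]. The price is a tie-breaking parameter that depends on the encoding length of the input.

Theorem 2 shows that a better reformulation of the cone cannot do the same job. Already for one binary variable, a small cone whose basic optimal solutions define facets closes no gap at all for almost every objective in a certain family. We do not assume that the cone represents all valid inequalities, and we allow exponentially many exceptional basic solutions. It follows that no fixed tie-breaking cost works either. A by-product is a superpolynomial gap in the question of [17].

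Section 2 fixes the notation. Sections 3 and 4 present the two theorems, and Sect. 5 constructs the cone on which Theorem 2 rests.

## 2 Polarity for extended formulations

Let
$$P=\{x\in\mathbb R^n : Ax+By\ge b\ \text{ for some } y\} \tag{1}$$
be nonempty, with rational data. A list of vertices and rays is a special case of (1), so $P$ may be the convex hull of any rational mixed-integer set.

Let $Q$ be the cone of all $(\alpha,\alpha_0)$ such that $\alpha^Tx\ge\alpha_0$ is valid for $P$. The *slack* of this inequality at $x$ is $\alpha^Tx-\alpha_0$. Given $\tilde x\in P$, the program of [15], with variables in bold, is
$$\min\{\boldsymbol\alpha^Tx^*-\boldsymbol\alpha_0 : (\boldsymbol\alpha,\boldsymbol\alpha_0)\in Q,\ \boldsymbol\alpha^T(\tilde x-x^*)=1\}. \tag{2}$$
The value of a feasible solution equals its slack at $\tilde x$ minus one, so it is at least $-1$.

**Definition 1** A *generating cone* for $P$ is a polyhedral cone $\hat Q$ together with a linear map $\pi$ such that $\pi(\hat Q)\subseteq Q$. Its *size* is its number of facets. The associated program is
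$$\min\{\boldsymbol\alpha^Tx^*-\boldsymbol\alpha_0 : \boldsymbol v\in\hat Q,\ (\boldsymbol\alpha,\boldsymbol\alpha_0)=\pi(\boldsymbol v),\ \boldsymbol\alpha^T(\tilde x-x^*)=1\}. \tag{3}$$
A solution is *basic* if it lies in a minimal face of the feasible region.

The *standard* generating cone is $\{(u,u_0)\ge0:B^Tu=0\}$ with $\pi(u,u_0)=(A^Tu,\,b^Tu-u_0)$. By Farkas' lemma, its image is all of $Q$.

**Proposition 1** *If $P$ is full-dimensional, then $\pi$ vanishes on the lineality space of $\hat Q$. Once that space is factored out, the basic solutions of (3) are the points where the extreme rays of $\hat Q$ meet the normalization hyperplane.*

*Proof* The cone $Q$ is pointed, so every line in $\hat Q$ is mapped to zero. The second claim holds for any pointed cone and any hyperplane that misses the origin. □

Accordingly, we take $\hat Q$ to be pointed whenever $P$ is full-dimensional. In that case, the nontrivial supporting inequalities that span extreme rays of $Q$ are exactly the facet-defining ones.

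## 3 Towards a compact facet separator

As in [8], we shoot a ray in the direction $r:=x^*-\tilde x$. Its origin should be a generic point of the relative interior of $P$, close to $\tilde x$. We do not know such a point, so we let the same program compute it. Priorities are expressed by powers of a small number, a classical device [6,20].

Let $T:=2n^2$. Let $\Xi\subseteq\mathbb R^T$ be the nonempty polytope of all $\xi=(x^1,\dots,x^{2n})$ such that
$$x^j\in P,\quad \|x^j-\tilde x\|_\infty\le1\quad(1\le j\le 2n),\qquad x^{2i}_h=x^{2i-1}_h\quad(1\le h<i\le n).$$
For $0<\varepsilon\le\frac12$, define
$$\Delta(\xi):=\sum_{i=1}^n\left(x^{2i}_i-x^{2i-1}_i\right),\qquad \hat x(\xi):=\tilde x+\sum_{j=1}^{2n}\varepsilon^j(x^j-\tilde x).$$
The point $\hat x(\xi)$ is a convex combination of $\tilde x,x^1,\dots,x^{2n}$ with positive weights. Our program is
$$\begin{aligned}\max\ \ &\varepsilon^{-T-1}\Delta(\boldsymbol\xi)+\sum_{h=1}^T\varepsilon^{-h}\boldsymbol\xi_h+\boldsymbol\lambda\\ \text{s.t.}\ \ &A\big(\hat x(\boldsymbol\xi)+\boldsymbol\lambda r\big)+B\boldsymbol y\ge b,\\ &\boldsymbol\xi\in\Xi,\end{aligned} \tag{4}$$
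with $\boldsymbol\lambda$ and $\boldsymbol y$ free. Written out, it consists of $2n+1$ copies of the system in (1) and $O(n^2)$ further constraints.

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $A,B,b$, $\tilde x\in P$ and $x^*\notin P$ be rational, of total encoding length at most $\varphi$, and let $\varepsilon=2^{-\varphi^c}$. Then (4) has an optimal solution. Take any optimal dual solution, let $u\ge0$ be its multipliers on the first group of constraints, and set $(\alpha,\alpha_0):=(A^Tu,b^Tu)$.*

(a) *The inequality $\alpha^Tx\ge\alpha_0$ is optimal for (2) and is violated by $x^*$.*

(b) *If $x^*\in\mathrm{aff}(P)$, it defines a facet of $P$.*

(c) *If $x^*\notin\mathrm{aff}(P)$, it holds with equality on $P$.*

The proof uses two lemmas. Let $\bar\xi=(\bar x^1,\dots,\bar x^{2n})$ be the vertex of $\Xi$ that lexicographically maximizes $(\Delta(\xi),\xi_T,\dots,\xi_1)$, and let $\bar x:=\hat x(\bar\xi)$.

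**Lemma 1** *The points $\bar x^1,\dots,\bar x^{2n}$ affinely span $\mathrm{aff}(P)$. Hence $\bar x$ lies in the relative interior of $P$.*

*Proof* Let $V$ be the linear space parallel to $\mathrm{aff}(P)$, and let $P':=\{x\in P:\|x-\tilde x\|_\infty\le1\}$. Since $P'$ and $P$ have the same affine hull, $P'-P'$ is a neighborhood of the origin in $V$.

Call $i$ a pivot if some vector of $V$ has its first nonzero entry in position $i$. There are $\dim V$ pivots. The maximization of $\Delta$ splits into $n$ independent problems, and the $i$th has a positive value when $i$ is a pivot. The corresponding differences $\bar x^{2i}-\bar x^{2i-1}$ are in echelon form, so they form a basis of $V$. □

We now define an affine function $s$. If $x^*\notin\mathrm{aff}(P)$, let $s:=0$.

Otherwise, let $\mathcal F$ be the set of facets whose slack decreases along $r$. It is nonempty because $x^*$ violates some facet. For $F\in\mathcal F$, let $s_F$ be a slack function of $F$, scaled so that $s_F(x+r)=s_F(x)-1$. For $x\in P$, we have
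$$\max\{\lambda:x+\lambda r\in P\}=\min_{F\in\mathcal F}s_F(x). \tag{5}$$
The number $s_F(\bar x)$ is a polynomial in $\varepsilon$ with coefficient vector
$$\big(s_F(\tilde x),\ s_F(\bar x^1)-s_F(\tilde x),\ \dots,\ s_F(\bar x^{2n})-s_F(\tilde x)\big).$$
By Lemma 1, distinct facets have distinct vectors. Let $\bar F$ have the lexicographically smallest one, and let $s:=s_{\bar F}$.

In both cases, put
$$g(\xi):=\varepsilon^{-T-1}\Delta(\xi)+\sum_{h=1}^T\varepsilon^{-h}\xi_h+s(\hat x(\xi)).$$
Consider the differences $s_F(\bar x)-s(\bar x)$ for $F\in\mathcal F\setminus\{\bar F\}$, and $g(\bar\xi)-g(\xi)$ for the vertices $\xi\ne\bar\xi$ of $\Xi$. Each is a Laurent polynomial in $\varepsilon$ whose lowest-order nonzero coefficient is positive.

The vertices of $\Xi$, and suitable inequalities for the facets of $P$, have encoding length polynomial in $\varphi$ [19, Theorem 10.2]. So all nonzero coefficients have absolute value between $2^{-\psi}$ and $2^{\psi}$, where $\psi$ is a fixed polynomial in $\varphi$. We choose the integer $c$ so that $\varepsilon\le2^{-2\psi-2}$. The lowest-order terms then dominate, and all these differences are positive.

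**Lemma 2** *Let $\bar\lambda:=s(\bar x)$ and $z:=\bar x+\bar\lambda r$. Then $z\in P$, and every feasible solution of (2) that is tight at $z$ satisfies* (a), (b) *and* (c).

*Proof* If $x^*\notin\mathrm{aff}(P)$, then $z=\bar x$ is in the relative interior of $P$. A valid inequality tight at $z$ is thus an equation on $P$. Its value in (2) is $-1$, the least possible.

Now let $x^*\in\mathrm{aff}(P)$. By (5), $z\in\bar F$, and $\bar\lambda>0$ by Lemma 1. Every other $F\in\mathcal F$ has $s_F(z)=s_F(\bar x)-\bar\lambda>0$. A facet outside $\mathcal F$ has at least as much slack at $z$ as at $\bar x$, where its slack is positive. Hence $z$ lies in the relative interior of $\bar F$.

A feasible solution of (2) that is tight at $z$ is therefore tight on $\bar F$. It is not tight on all of $P$, because $\alpha^Tr=-1$ and $r$ is parallel to $\mathrm{aff}(P)$. So it defines $\bar F$, and its slack agrees with $s$ on $\mathrm{aff}(P)$.

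Finally, $\bar F$ minimizes $s_F(\tilde x)$, so (5) gives $\tilde x+s(\tilde x)r\in P$. Every feasible solution of (2) thus has slack at least $s(\tilde x)$ at $\tilde x$, which proves optimality. Since $x^*\notin P$, we have $s(\tilde x)<1$, and the optimal value is negative. □

*Proof of Theorem 1* Every feasible solution of (4) satisfies $\lambda\le s(\hat x(\xi))$. This follows from (5) if $x^*\in\mathrm{aff}(P)$, and otherwise $\lambda=0$. Its value is therefore at most $g(\xi)\le g(\bar\xi)$. Since $z\in P$, the pair $(\bar\xi,\bar\lambda)$ extends to a feasible solution of value $g(\bar\xi)$, which is optimal.

The dual constraints for $\boldsymbol y$ and $\boldsymbol\lambda$ read $B^Tu=0$ and $1+u^TAr=0$. So $(\alpha,\alpha_0)$ is feasible for (2). By complementary slackness with the primal solution just found, it is tight at $z$. Lemma 2 applies. □

The vertex $\bar\xi$ does not depend on $x^*$. Once it is known, the standard generating cone suffices.

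**Corollary 1** *Under the assumptions of Theorem 1, add the cost $\boldsymbol\alpha^T(\bar x-\tilde x)$ to the objective of (2). Every optimal solution then satisfies* (a), (b) *and* (c).

*Proof* The new objective equals the slack at $z$ plus $\bar\lambda-1$. We have seen that some feasible solution is tight at $z$, so all optimal solutions are. □

This cost depends on $x^*$ only through the bound $\varphi$. We will see that this dependence cannot be removed.

## 4 The strength of basic solutions

**Theorem 2** *For every sufficiently large $k$, there are a rational polytope $P_{LP}$, one of whose variables is $\zeta\in[0,1]$, and a family of $2^{40k^2}$ linear objectives, with the following properties.*

*The polytope has $O(k^4)$ variables and constraints, and encoding length polynomial in $k$. The hull $P:=\mathrm{conv}(P_{LP}\cap\{\zeta\in\{0,1\}\})$ is full-dimensional, and each objective has a strictly larger minimum on $P$ than on $P_{LP}$.*

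*For every $\tilde x$ in the interior of $P$, there is $x^*\in P_{LP}\setminus P$ such that each generating cone of size at most $2^{k/20}$ satisfies at least one of the following.*

(a) *The basic optimal solutions of (3) give more than $2^{k^2}$ distinct violated inequalities that are not facet-defining.*

(b) *For all but a fraction $2^{-k/2}$ of the objectives, adding all facet-defining inequalities of $\pi(\hat Q)$ to $P_{LP}$ leaves the minimum unchanged.*

We derive it from the next proposition, proved in Sect. 5. We write $C^*:=\{q:c^Tq\ge0\text{ for all }c\in C\}$.

**Proposition 2** *For every sufficiently large $k$, there is a pointed, full-dimensional polyhedral cone $C\subseteq\mathbb R^d$, with $d=O(k^2)$, that has a rational homogeneous extended formulation with $O(k^4)$ variables and constraints and polynomial encoding length. There are also a full-dimensional box $X$ of polynomial encoding length, centered at the origin, and $2^{40k^2}$ vertices $q^L\notin C^*$ of $X$, indexed by $L\in\mathcal L$, with the following property.*

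*Let $W$ be a pointed cone with at most $2^{k/20}$ facets, and let $\pi$ be a linear map with $\pi(W)\subseteq C$. Suppose that, for more than a fraction $2^{-k/2}$ of all $L$, some $c\in\pi(W)$ has $c^Tq^L<0$. Then the images of the extreme rays of $W$ include more than $2^{k^2}$ distinct non-extreme rays of $C$.*

By Farkas' lemma, $C^*$ has a homogeneous extended formulation of the same order of size. Add the constraint $q\in X$, and symmetric bounds on the auxiliary variables that are large enough to lift every vertex of $X\cap C^*$. This gives a polytope $E=\{(q,y):Aq+By\ge b\}$ that contains the origin and projects onto $X\cap C^*$.

Let $P_{LP}$ be the set of $(q,y^0,y^1,\zeta)$ with
$$\begin{gathered}q\in X,\qquad\|y^0\|_\infty\le M,\qquad\|y^1\|_\infty\le M,\qquad0\le\zeta\le1,\\ Aq+By^0\ge b-U\zeta\mathbf 1,\qquad Aq+By^1\ge b-U(1-\zeta)\mathbf 1.\end{gathered}$$
Here $M$ exceeds the bounds in $E$ and is fixed in Lemma 3. We then take $U$ so that the last two groups of constraints are strict whenever $\zeta=\frac12$ and the bounds hold.

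For $i\in\{0,1\}$, the slice $P^i$ at $\zeta=i$ is given by $(q,y^i)\in E$ and $\|y^{1-i}\|_\infty\le M$. For $q\in X$, the point $\langle q\rangle:=(q,0,0,\frac12)$ belongs to $P_{LP}$. The point $z:=\langle0\rangle$ belongs to $P$ and to the interior of $P_{LP}$.

**Lemma 3** *For a suitable $M$ of polynomial encoding length, the following hold.*

(a) *The valid inequalities for $P$ that are tight at $z$ are the inequalities $c^Tq\ge0$ with $c\in C$. The polytope $P$ is full-dimensional, and such an inequality defines a facet if and only if $c$ spans an extreme ray of $C$.*

(b) *Every facet-defining inequality violated by a point $\langle q\rangle$, $q\in X$, is tight at $z$.*

*Proof* (a) The slice $P^0$ contains the cube $\{q=0,\,y^0=0\}$, the slice $P^1$ contains the cube $\{q=0,\,y^1=0\}$, and $z$ is the midpoint of their centers. A valid inequality tight at $z$ is tight on both cubes, so it reads $c^Tq\ge0$. It is valid for $X\cap C^*$ exactly when $c\in C$. As $C$ is pointed, $P$ satisfies no nontrivial equation. The last claim follows because these inequalities form a face of $Q$.

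(b) A facet other than $\zeta=0$ and $\zeta=1$ meets both slices. Its inequality is therefore
$$c^Tq+(\beta^0)^Ty^0+(\beta^1)^Ty^1\ge(1-\zeta)h_0+\zeta h_1,$$
where $h_i$ is the minimum of the left-hand side on $P^i$. Intersecting with $\zeta=\frac12$ shows that $(c,\beta^0,\beta^1)$ is a facet normal of $P^0+P^1$.

That polytope is the sum of two copies of $E$ and a cube scaled by $M$, so its normal fan does not depend on $M$. We may thus take the normal to be integral, with a polynomial bound on its encoding length that is independent of $M$.

Since $h_i\le-M\|\beta^{1-i}\|_1$, the slack at $\langle q\rangle$ is at least
$$c^Tq+\tfrac M2\left(\|\beta^0\|_1+\|\beta^1\|_1\right).$$
We choose $M$ so that this is nonnegative on $X$ unless $\beta^0=\beta^1=0$. In that remaining case $h_0=h_1$, and the inequality defines a facet of the projection $X\cap C^*$. If a point of $X$ violates it, it defines a facet of $C^*$, so $h_0=0$. □

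*Proof of Theorem 2* The objective indexed by $L$ is $-(q^L)^Tq$. Its unique minimizer over $X$ is $q^L$, so $\langle q^L\rangle$ is optimal over $P_{LP}$. The minimum over $P$ is strictly larger because $q^L\notin C^*$.

Let $x^*:=z+\theta(z-\tilde x)$, with $\theta>0$ rational and small enough that $x^*\in P_{LP}$. The value of a feasible solution of (3) is its slack at $z$ minus $\theta/(1+\theta)$. Feasible solutions that are tight at $z$ are thus optimal and violated.

As $\tilde x$ is an interior point, every nontrivial valid inequality tight at $z$ has a positive multiple that satisfies the normalization. In particular, $x^*\notin P$.

Let $W$ be the face of $\hat Q$ on which the slack at $z$ vanishes. By Lemma 3(a), we may view $\pi(W)$ as a subset of $C$. Suppose that alternative (b) fails. For more than a fraction $2^{-k/2}$ of all $L$, a facet-defining inequality of $\pi(\hat Q)$ then cuts off $\langle q^L\rangle$. By Lemma 3(b), it lies in $\pi(W)$.

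Proposition 2 gives more than $2^{k^2}$ extreme rays of $W$ whose images are distinct non-extreme rays of $C$. By Proposition 1, each yields a basic optimal solution of (3). By Lemma 3(a), none defines a facet. □

Suppose that a cone of this size has the guarantee of [15], so that its violated basic optimal solutions define facets at every point of $P_{LP}$. Then (b) holds even when we add *all* of $\pi(\hat Q)$. Indeed, if any of these inequalities cuts off $\langle q^L\rangle$, so does a basic optimal solution at that point. This is a facet $c^Tq\ge0$, and it raises the minimum of objective $L$.

We now show that the cost in Corollary 1 cannot be chosen once and for all.

**Corollary 2** *Let $P$ be as in Theorem 2, let $\tilde x$ be a rational interior point, and let $\hat Q$ have size at most $2^{k/20}$. Add any fixed linear function $\gamma(\boldsymbol v)$ to the objective of (3). For some rational $x^*\notin P$, the program has no optimal solution, or it has a basic optimal solution that is not a violated facet-defining inequality.*

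*Proof* Suppose otherwise. Then $\gamma$ vanishes on the lineality space, so we may again take $\hat Q$ to be pointed. With $(\alpha,\alpha_0)=\pi(v)$, let
$$f(v):=\alpha^T\tilde x-\alpha_0+\gamma(v),\qquad\nu_a(v):=\alpha^T(\tilde x-a).$$
For a rational boundary point $a$ of $P$, let $\Pi_a$ be the problem $\min\{f(\boldsymbol v):\boldsymbol v\in\hat Q,\ \nu_a(\boldsymbol v)=1\}$. Up to scaling and an additive constant, $\Pi_a$ is our program at $x^*=a+\theta(a-\tilde x)$, for every $\theta>0$. Letting $\theta$ tend to zero, we see that its basic optimal solutions define facets containing $a$.

Let $F$ be a facet containing $z$, and let rational points $a_i$ in its relative interior tend to $z$. A basic optimal solution $v_i$ of $\Pi_{a_i}$ defines $F$, so $\nu_z(v_i)=1$. As $\hat Q$ has finitely many extreme rays, we may assume that all $v_i$ equal one vector $v$. If $v'$ is feasible for $\Pi_z$, then $f(v)\le f(v')/\nu_{a_i}(v')$ for large $i$. In the limit, $v$ is optimal for $\Pi_z$.

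Let $f^*$ be the value of $\Pi_z$. By duality, $f-f^*\nu_z$ is nonnegative on $\hat Q$. Its zero set is a face $\hat Q'$ whose image contains every facet through $z$. These facets enforce $q\in C^*$, so $\hat Q'$ fails alternative (b) of Theorem 2. Alternative (a) then gives a basic optimal solution of $\Pi_z$ that defines no facet, a contradiction. □

## 5 A cone whose small lifts need non-extreme rays

The idea is as follows. If a lift has $m$ facets, we can descend through its faces while losing at most a factor $m$ of any subadditive measure at each step. Some face therefore uses an intermediate share of the extreme rays of $C$.

We build $C$ so that every such share is hard to describe. It contains many copies of the correlation polytope, which has exponential extension complexity [9]. Each copy is concealed by a few particular extreme rays, and each of these rays serves in turn as a vertex of other copies. An intermediate share always leaves a large part of some copy exposed.

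### 5.1 One block

Let $\ell:=20k$ and $\mathcal L:=\{\pm1\}^{2k\ell}$. A *block* is a vector
$$\omega=(t,x,y,p)\in\mathbb R\times\mathbb R^k\times\mathbb R^{\binom k2}\times\mathbb R^{2k\ell}.$$
The letters $x$ and $y$ have this meaning only in the present section. We split $p$ into parts $p_{h,0},p_{h,1}\in\mathbb R^\ell$ for $h\in[k]$, and split $L\in\mathcal L$ likewise.

Let $D$ be the polytope given by
$$t=1,\quad0\le x\le1,\quad0\le y\le1,\quad\|p_{h,0}\|_\infty\le1-x_h,\quad\|p_{h,1}\|_\infty\le x_h.$$
Its points are the blocks $\omega(x,y,L)$ with $t=1$, $p_{h,0}=(1-x_h)L_{h,0}$ and $p_{h,1}=x_hL_{h,1}$, where $L\in[-1,1]^{2k\ell}$. This expression is affine in $(x,y)$ and in $L$ separately. We need two finite subsets of $D$, both with $L\in\mathcal L$.

A *regular point* has binary $x$ and $y_{hh'}=x_hx_{h'}$. It is determined by $x$ and $u:=(L_{h,x_h})_h\in\{\pm1\}^{k\ell}$. We denote it by $a(x,u)$, and extend this notation affinely in $u$.

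A *half point* of type $i$ has $x_i=\frac12$, while all other entries of $x$ and $y$ are binary. The convex hull of the half points of type $i$ is $K_i:=D\cap\{x_i=\frac12\}$.

Let $R$ be the part of $D$ that satisfies
$$x_h+x_{h'}-1\le y_{hh'}\le\min\{x_h,x_{h'}\}\qquad(h<h').$$
In the unit cube of $(x,y)$-space, these inequalities define a polytope with half-integral vertices [16]. At such a vertex, either some $x_i$ equals $\frac12$, or $x$ is binary and $y_{hh'}=x_hx_{h'}$. Hence
$$R\text{ lies in the convex hull of the regular points and the half points.} \tag{6}$$

### 5.2 From half points to regular points

On $K_i$, define the linear maps
$$w:=2p_{i,1},\qquad u_i:=2p_{i,0},\qquad u_h:=p_{h,0}+p_{h,1}\quad(h\ne i).$$
At a half point, $(u,w)\in\{\pm1\}^{k\ell}\times\{\pm1\}^\ell$. A half point thus carries $\ell$ more signs than a regular point. We use them as seeds of a small-bias generator, following ideas of [1,11].

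Identify the bit $b$ with the sign $(-1)^b$, and let $\mathbb F$ be the field with $4^k$ elements. Cut $w$ into four parts of length $5k$, and read part $s$ as $(x^s,\beta_s,\gamma_s)\in\{0,1\}^k\times\mathbb F\times\mathbb F$. Put
$$G(\beta,\gamma):=(\gamma,\beta\gamma,\dots,\beta^{10k-1}\gamma)\in\{\pm1\}^{k\ell},\qquad\sigma_s(u,w):=a\big(x^s,\,u\odot G(\beta_s,\gamma_s)\big),$$
where $\odot$ is the entrywise product. For a half point $\kappa$, we also write $\sigma_s(\kappa)$.

**Lemma 4** *If a set $S$ of pairs $(u,w)$ has density greater than $(16+40k)4^{-k}$, then some $\sigma_s(S)$ has density greater than $2^{1-k/2}$ among the regular points.*

*Proof* A nontrivial character, evaluated at $G(\beta,\gamma)$, equals $(-1)^{\mathrm{Tr}(\gamma\phi(\beta))}$ for a nonzero polynomial $\phi$ of degree less than $10k$. Its mean is $\Pr[\phi(\beta)=0]\le10k4^{-k}$.

Let $d_s$ be the density of $\sigma_s(S)$, and let $f_s(u):=\Pr_w[\sigma_s(u,w)\in\sigma_s(S)]$. Then $f_s$ is the convolution of a $[0,1]$-valued function of mean $d_s$ with the distribution of $G$. Parseval's identity gives $\mathbb E|f_s-d_s|\le10k4^{-k}$.

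The four parts of $w$ are independent, so the density of $S$ is at most
$$\mathbb E\prod_sf_s\le\prod_sd_s+\sum_s\mathbb E|f_s-d_s|\le\prod_sd_s+40k4^{-k}.$$
Hence $\prod_sd_s>16\cdot4^{-k}$. □

**Lemma 5** *For each $i$, there is a polytope $\Gamma_i\subseteq K_i\times R^4$, with a bounded extended formulation of $O(k^3)$ variables and constraints, such that:*

(a) *it contains $(\kappa,\sigma_1(\kappa),\dots,\sigma_4(\kappa))$ for every half point $\kappa$ of type $i$;*

(b) *each of its points is a convex combination of those in* (a), *or has $\|p\|_1<k\ell$ in its first block.*

*Proof* We model a circuit by linear constraints in the standard way; see [21]. Each wire is a variable, and each two-input gate must lie in the convex hull of its truth table, written with signs.

Computing $G$ takes fewer than $10k$ field multiplications, hence $O(k^3)$ gates. We use one such circuit for each part of $w$. We multiply its output by $u$, with one more gate per entry, to obtain a vector $v^s$. Finally, we require the $s$th point $r^s\in R$ to have $x$-part $x^s$, which is affine in $w$, and to satisfy $(p_{h,0}+p_{h,1})_h=v^s$. Property (a) is clear.

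Suppose that the first block $\omega$ has $\|p\|_1=k\ell$, the largest possible value. Then $w$ is a sign vector, and by induction all wires that compute $G$ are correct. A multiplication gate with one input equal to $\pm1$ is exact for every value of the other input. Hence $r^s=a(x^s,u\odot G(\beta_s,\gamma_s))$.

This expression is affine in $\omega$ on the face of $K_i$ where $w$ has its given value. Writing $\omega$ as a convex combination of the half points in that face proves (b). □

### 5.3 The cone

For an integer $\Lambda\ge k$, let
$$H:=\{\omega:2\|\omega\|_1\le\Lambda(k\ell t-\|p\|_1)\}.$$
This is a polyhedral cone with $e:=(1,0,0,0)$ in its interior, and $t>0$ on $H\setminus\{0\}$. We take $\Lambda$ large enough that $H$ contains the first block of every vertex of every $\Gamma_i$ for which that block has $\|p\|_1<k\ell$.

For $L\in\mathcal L$ and $I\subseteq[k]$, define the linear function
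$$\rho_{L,I}(\omega):=t-\sum_{h\in I}x_h+2\sum_{h,h'\in I,\ h<h'}y_{hh'}+\Lambda(k\ell t-L^Tp).$$
It is nonnegative on $H$. It is also nonnegative at regular points, where
$$\rho_{L,I}=\Big(1-\sum_{h\in I}x_h\Big)^2+\Lambda(k\ell-L^Tp). \tag{7}$$

A half point *agrees* with $L$ if it equals $\omega(x,y,L)$. If it does not, then $k\ell-L^Tp\ge1$, so $\rho_{L,I}\ge1-k+\Lambda>0$. Each half point agrees with a fraction $2^{-(k+1)\ell}\le2^{-20k^2}$ of all $L$.

The space $\mathbb R^d$ consists of five blocks $c=(c_j)_{j\in\mathbb Z_5}$. Let $[\omega]_j$ have $\omega$ in block $j$ and zero elsewhere, and let $\mathbf e:=\sum_j[e]_j$. Define $\eta$ by $4\eta(1+\Lambda k\ell)=2^{-k}$, so that $\rho_{L,I}(4\eta e)=2^{-k}$. Put
$$\iota_j(\omega):=[\omega]_j+\eta\mathbf e,\qquad\Psi_j(\omega,r^1,\dots,r^4):=[\omega]_j+\delta\sum_{s=1}^4\iota_{j+s}(r^s).$$
For a half point $\kappa$, let $\psi_j(\kappa):=\Psi_j(\kappa,\sigma_1(\kappa),\dots,\sigma_4(\kappa))$.

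Let $q^L$ be the coefficient vector of $c\mapsto\sum_j\rho_{L,[k]}(c_j)$. The absolute values of its entries are positive and independent of $L$. So the $q^L$ are distinct vertices of a box $X$ centered at the origin.

We take $\delta>0$ so small that every vector $o=\delta\sum_s\iota_{j+s}(r^s)$ with $r^s\in R$ satisfies
$$\eta\mathbf e-o\in H^5\qquad\text{and}\qquad|o^Tq^L|\le1\ \text{ for all }L. \tag{8}$$
The numbers $\Lambda$, $\eta$ and $\delta$ can be taken of polynomial encoding length.

Let $C$ be the cone generated by $H^5$, the vectors $\iota_j(a)$ for regular points $a$, and the vectors $\psi_j(\kappa)$ for half points $\kappa$. It is full-dimensional. It is pointed because the sum of the five $t$-coordinates is positive on every nonzero generator.

For $\kappa=\omega((\frac12,1,\dots,1),0,L)$, we get $\psi_j(\kappa)^Tq^L\le\frac52-k<0$ from (8). Hence $q^L\notin C^*$.

**Lemma 6** *We have*
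$$C=H^5+\sum_j\mathrm{cone}\,\iota_j(R)+\sum_{j,i}\mathrm{cone}\,\Psi_j(\Gamma_i).$$
*Consequently, $C$ has a homogeneous extended formulation with $O(k^4)$ variables and constraints.*

*Proof* The right-hand side contains all generators of $C$. Conversely, (8) gives $\iota_j(\kappa)-\psi_j(\kappa)\in H^5$ for every half point $\kappa$, so $\iota_j(\kappa)\in C$. By (6), it follows that $\iota_j(R)\subseteq C$.

Now take a vertex $(\omega,r^1,\dots,r^4)$ of $\Gamma_i$. By Lemma 5 and the choice of $\Lambda$, either its image under $\Psi_j$ is some $\psi_j(\kappa)$, or $\omega\in H$. In the second case, the image is the sum of $[\omega]_j\in H^5$ and the vectors $\delta\iota_{j+s}(r^s)\in C$.

For the size, $H$ and $R$ have formulations of size $O(k^2)$, and there are $5k$ further terms of size $O(k^3)$. □

### 5.4 The lower bound

We use two published results.

- *Sauer–Shelah lemma* [18]. A subset of $\{0,1\}^k$ with more than $\sum_{i\le h}\binom ki$ elements projects onto $\{0,1\}^J$ for some $J$ with $|J|>h$.
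- *Kaibel and Weltge* [14, proof of Theorem 1]. Let $\mathcal R$ be a set of pairs of disjoint subsets of $J$, such that $|I_1\cap I_2'|\ne1$ for all $(I_1,I_1'),(I_2,I_2')\in\mathcal R$. Then $|\mathcal R|\le2^{|J|}$.

*Proof of Proposition 2* Only the property of $W$ remains. Let $m:=2^{k/20}$ and $\tau:=2^{-k/2}$. Suppose that at most $2^{k^2}$ non-extreme rays of $C$ are images of extreme rays of $W$.

Say that $c\in C$ *hits* $(j,L)$ if $\rho_{L,I}(c_j)<0$ for some $I$. Among the generators of $C$, only the vectors $\psi_j(\kappa)$ with $\kappa$ agreeing with $L$ can hit $(j,L)$. By Carathéodory's theorem, any $c\in C$ thus hits at most $d\,2^{-20k^2}|\mathcal L|$ pairs.

*Step 1: an intermediate face.* For a face $F$ of $W$, let $\mu(F)$ be the number of pairs hit by elements of $\pi(F)$, divided by $|\mathcal L|$. Each such pair is hit by the image of an extreme ray of $F$. By hypothesis, $\mu(W)>\tau$.

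Take a minimal face with $\mu>\tau$. It has dimension at least two, so each of its extreme rays lies in one of its at most $m$ facets. One of these facets, $F$, satisfies
$$\tau/m<\mu(F)\le\tau.$$

*Step 2: many regular points.* The non-extreme rays contribute at most $2^{k^2}d\,2^{-20k^2}\le\tau/(2m)$ to $\mu(F)$. The remaining pairs are hit by extreme rays of $C$, hence by generators $\psi_j(\kappa)\in\pi(F)$.

There are $5k2^{k-1}$ choices for $j$ and the $x$-part of $\kappa$. For one choice, a fraction at least
$$\frac{\tau}{5km2^k}=\frac{2^{-1.55k}}{5k}$$
of all $L$ admit some $y$ with $\psi_j(\omega(x,y,L))\in\pi(F)$.

With $x$ fixed, $(u,w)$ is a fixed subvector of $L$. So the pairs $(u,w)$ of these half points form a set $S$ of at least that density. For large $k$, Lemma 4 gives $s$ such that $\sigma_s(S)$ has density greater than $2\tau$.

*Step 3: an exposed copy.* For $L\in\mathcal L$, let
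$$Y_L:=\{x\in\{0,1\}^k:a(x,(L_{h,x_h})_h)\in\sigma_s(S)\}.$$
The average density of $Y_L$ exceeds $2\tau$, while $\pi(F)$ hits $(j+s,L)$ for at most a fraction $\tau$ of all $L$. We can therefore fix $L$ such that $(j+s,L)$ is not hit and $|Y_L|>\tau2^k=2^{k/2}$.

Since $\sum_{i\le k/10}\binom ki\le2^{0.47k}$, the set $Y_L$ projects onto $\{0,1\}^J$ for some $J$ with $|J|>k/10$.

For each $I'\subseteq J$, choose $x\in Y_L$ whose support meets $J$ in $I'$. Choose $v_{I'}\in F$ with $\pi(v_{I'})=\delta^{-1}\psi_j(\kappa)$, where $\sigma_s(\kappa)=a(x,(L_{h,x_h})_h)$. Block $j+s$ of this image is $\sigma_s(\kappa)+4\eta e$. By (7),
$$N_{I,I'}:=\rho_{L,I}\big(\pi(v_{I'})_{j+s}\big)=(1-|I\cap I'|)^2+2^{-k}\qquad(I,I'\subseteq J).$$

*Step 4: counting facets.* We conclude with the factorization argument of Yannakakis [21]. As $(j+s,L)$ is not hit, each function $v\mapsto\rho_{L,I}(\pi(v)_{j+s})$ is nonnegative on $F$. On $F$, it is thus a nonnegative combination of the at most $m$ facet inequalities of $F$. Hence $N$ is a sum of at most $m$ nonnegative matrices $N^h$ of rank one, with entries at most $k^2$.

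Let $\mathcal R_h$ be the set of disjoint pairs $(I,I')$ with $N^h_{I,I'}\ge1/m$. These sets cover all $3^{|J|}$ disjoint pairs. For two pairs in $\mathcal R_h$, we have
$$N^h_{I_1,I_2'}N^h_{I_2,I_1'}=N^h_{I_1,I_1'}N^h_{I_2,I_2'}\ge m^{-2}.$$
So $N_{I_1,I_2'}\ge(mk)^{-2}>2^{-k}$, which means that $|I_1\cap I_2'|\ne1$.

By the bound of Kaibel and Weltge, $|\mathcal R_h|\le2^{|J|}$. Therefore $m\ge(3/2)^{k/10}>2^{k/20}$, a contradiction. □

A bounded base of $C$ is a polytope with extension complexity $O(k^4)$. Homogenizing an extension of it and applying Proposition 2 shows that every extension polytope with at most $2^{k/20}$ facets has more than $2^{k^2}$ hidden vertices. This is the consequence for the question of [17] announced in Sect. 1.

## 6 Summary

For rational data, the facet guarantee of [15] extends to extended formulations with one deterministic linear program of polynomial size. The program needs no assumption on the affine hull, no relative interior point and no basic solution. Its tie-breaking parameter has polynomial encoding length but is far too small for floating-point arithmetic, so the result is theoretical.

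Within the class of programs (3) with an interior $\tilde x$, this kind of tie-breaking cannot be dispensed with. A small cone that relies on basic solutions alone may close no gap for almost every objective in a family, even with one binary variable, and no fixed cost turns it into an exact facet separator.

The lower bound does not say how far the faces obtained fall short of being facets. We leave open whether small cones can always guarantee faces of bounded codimension.
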